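# Persistent Teachers: Exact Forgetting Laws for Self-Distillation on Arbitrary Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Distilling from a moving average of the student's weights is a common defense against forgetting during finetuning. The analysis behind TRACER (Asadollahzadeh et al., 2026) studies this scheme on one fixed batch, where exponential (EMA) and weighted (WMA) moving averages reach the same limit. We ask which teachers prevent forgetting when the batch changes arbitrarily at every step, and answer this for realizable linear encoders. The teacher's average loss on past batches vanishes on every stream if and only if two explicit conditions hold. Its memory must be at least of order $t$, and it must typically be refreshed within order $\sqrt t$ steps. Power-law WMA teachers satisfy both conditions, while an EMA teacher can be made to forget almost completely. We also compute the exact worst-case total forgetting of every power-law kernel. For distillation weight $\lambda$, the $\mathrm{Beta}(1+\lambda,1)$ kernel minimizes it among all teacher schedules. The bounds are dimension-free and use no replay.

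## 1 Introduction

Finetuning a pretrained model on new data tends to erase what it learned earlier. A widely used remedy keeps an averaged copy of the weights and penalizes disagreement with its outputs. TRACER (Asadollahzadeh et al., 2026) averages the whole trajectory with a Beta kernel, on the grounds that an EMA teacher catches up with the student and stops regularizing it.

However, the convergence theorem for TRACER does not distinguish these teachers. It reuses a single batch and applies to every schedule whose averaging weights have infinite sum, EMA included. The kernel shape and the update frequency are left to ablations. A teacher's memory should matter most when earlier data are no longer available, which suggests a question: *if the batch changes arbitrarily at every step, which teachers prevent forgetting, and which one is best?*

It is not obvious that any teacher works. On arbitrary streams, direct finetuning can forget almost everything (Evron et al., 2022). The distillation penalty sees only the current batch, so it places no constraint on the directions that matter for earlier ones.

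The contributions of this paper are: **(i)** a necessary and sufficient condition on the teacher schedule for forgetting to vanish on every stream, which includes a $\sqrt t$ threshold for the update frequency (Theorem 3.4); **(ii)** a bound on total forgetting that is uniform over streams, dimensions and horizons, and covers TRACER's arcsine kernel (Theorem 3.5); and **(iii)** the exact asymptotic constant for every power-law kernel, with a proof that $\mathrm{Beta}(1+\lambda,1)$ is minimax among all schedules (Theorem 3.6).

## 2 Related Work

Averaged teachers were popularized by Tarvainen and Valpola (2017) and are common in continual learning (Arani et al., 2022; Shenfeld et al., 2026). Power-law averages appear in Shamir and Zhang (2013), and Beta averages in Shu et al. (2023). Guo et al. (2026) examine refresh schedules in on-policy distillation. Kleiman et al. (2025) find empirically that averaging during training can outperform averaging afterwards. The recursion we study is the single-step solution of Asadollahzadeh et al. (2026), with the batch allowed to vary.

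The closest theory is that of continual linear regression. We adopt the assumptions and loss of Evron et al. (2022). Later guarantees cover cyclic orders (Swartworth et al., 2023; Cai and Diakonikolas, 2025) and random orders (Evron et al., 2025; Levinstein et al., 2025; Schliserman and Koren, 2026). Arbitrary orders can be handled by storing the span of past data (Farajtabar et al., 2020; Peng et al., 2023). To our knowledge, no earlier result gives vanishing forgetting on arbitrary streams with only one extra copy of the weights.

Several ingredients are borrowed. Our lower bounds build on the slowly rotating lines of Evron et al. (2022, Theorem 7). The coupling in §3.2 resembles elastic averaging (Zhang et al., 2015). The refresh length in §3.3 is a discrete version of Otelbaev's function from Sturm–Liouville theory. The upper bounds use Hardy-type inequalities and Welford's variance update.

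## 3 Theoretical Analysis

### 3.1 Problem Setting and Preliminaries

**Finetuning stream.** The image encoder is a matrix $W$, pretrained at $W_0$, and the text encoder is frozen. Batch $t$ has $n_t$ pairs, with image features $X_t$ and text embeddings $Z_t$ as columns. Its contrastive target is $Y_t=Z_t(n_tI-J)$, where $J$ is the all-ones matrix. Write $|\cdot|$ for the Frobenius norm. A stream is *admissible* if $\|X_t\|_{\rm op}\le1$ for all $t$, and some $W^\star$ with $|W_0-W^\star|\le1$ satisfies $W^\star X_t=Y_t$ for all $t$. Dimensions, ranks and order are unrestricted.

**Student and teacher.** Fix $\lambda>0$ and put $\mu=1+\lambda$. Starting from $W_{t-1}$, the student runs gradient descent to convergence on

$$\tfrac12|WX_t-Y_t|^2+\tfrac\lambda2|WX_t-U_{t-1}X_t|^2. \tag{1}$$

The teacher $U_t$ starts at $U_0=W_0$. With $P_t=X_tX_t^+$, the updates are

$$W_t=W_{t-1}(I-P_t)+\tfrac\lambda\mu U_{t-1}P_t+\tfrac1\mu Y_tX_t^+,\qquad U_t=(1-\omega_t)U_{t-1}+\omega_tW_t. \tag{2}$$

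**Teacher schedules.** A *schedule* is any fixed sequence $\omega_t\in[0,1]$. A static teacher has $\omega_t=0$, and an EMA teacher has constant $\omega_t>0$. A WMA teacher with kernel $\kappa$ and horizon $H$ has $\omega_t=\alpha_t/\sum_{j=0}^t\alpha_j$, where $\alpha_j=\kappa\big(\frac{j+1/2}{H+1}\big)$. For the $\mathrm{Beta}(\beta,1)$ kernel $\kappa(\tau)=\tau^{\beta-1}$, the horizon cancels and $t\omega_t\to\beta$.

**Definition 3.1 (Forgetting).** The forgetting of the teacher ($\sigma=0$) or student ($\sigma=1$) is its average loss on the batches seen so far:

$$F^0_T=\frac1T\sum_{t\le T}|U_TX_t-Y_t|^2,\qquad F^1_T=\frac1T\sum_{t\le T}|W_TX_t-Y_t|^2 .$$

This loss also penalizes a model that never learns a batch in the first place.

### 3.2 Reformulation via the Extrapolated Student

Let $w_t=W_t-W^\star$ and $u_t=U_t-W^\star$ be the errors, and let $d_t=w_t-u_{t-1}$ be the student–teacher gap. Define the *extrapolated student*, before and after the teacher update, by

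$$q_t=\mu w_t-\lambda u_{t-1},\qquad p_t=\mu w_t-\lambda u_t .$$

**Lemma 3.2 (Projection and Consensus).** *On an admissible stream, step $t$ consists of two half-steps:*

$$q_t=p_{t-1}(I-P_t);\qquad p_t=q_t-\tfrac{\lambda\omega_t}{\mu}(q_t-u_{t-1}),\quad u_t=u_{t-1}+\tfrac{\omega_t}{\mu}(q_t-u_{t-1}). \tag{3}$$

*All of $p_t,q_t,u_t,w_t$ have norm at most $1$, so $F_T^\sigma\le1$. The energy $V_t=(|p_t|^2+\lambda|u_t|^2)/\mu$ satisfies*

$$V_{t-1}-V_t=\mu|w_t-w_{t-1}|^2+\lambda\omega_t(2-\omega_t)|d_t|^2. \tag{4}$$

**Geometric interpretation.** The point $q_t$ solves batch $t$ exactly, so forgetting is small when the current model is close to most earlier $q_t$. An adversary can steer $q_t$ along a sphere by many small projections. The first term of (4) charges almost nothing for this. The second term charges for keeping $q_t$ away from the teacher, and the total charge can never exceed $1$.

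### 3.3 Which Teachers Prevent Forgetting

**Definition 3.3 (Memory and Refresh Conditions).** The *refresh length* at time $t$ is

$$\ell_t=\min\{\ell\ge1:\ \ell\,(\omega_t+\dots+\omega_{t+\ell-1})\ge1\},$$

with $\ell_t=\infty$ if no such $\ell$ exists. The two conditions are

$$\textbf{(M)}\ \ \sup_T\frac1T\sum_{t\le T}t\omega_t<\infty,\qquad\qquad \textbf{(R)}\ \ \lim_{R\to\infty}\limsup_{T\to\infty}\frac{\#\{t\le T:\ell_t>R\sqrt t\}}{T}=0 .$$

**Theorem 3.4 (Characterization of Non-Forgetting Teachers).** *For every $\lambda>0$ and every schedule, the following are equivalent:*

- *(a) $F^0_T\to0$ on every admissible stream.*
- *(b) $\frac1N\sum_{T\le N}F^1_T\to0$ on every admissible stream.*
- *(c) Both (M) and (R) hold.*

*Moreover, let $\epsilon>0$. If (M) fails, some admissible stream has $\limsup_T\min(F^0_T,F^1_T)\ge1-\epsilon$. For every schedule, some admissible stream has $\limsup_TF^1_T\ge\mu^{-2}-\epsilon$.*

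**Intuition: two ways to fail.** Without (M), the adversary can drag student and teacher together during a small fraction of the elapsed time. Without (R), it can take the student on long excursions that the teacher does not record. An excursion of length $h$ costs about $1/h$, so filling $T$ steps with them costs about $T/h^2$. This is the origin of the $\sqrt t$ threshold. The last statement of the theorem shows that the time average in (b) cannot be removed. The proofs are in §A.2–A.4.

### 3.4 The Forgetting Budget and the Optimal Kernel

Theorem 3.4 treats one stream at a time. Summing over logarithmic time gives a bound that holds uniformly.

**Theorem 3.5 (Horizon-Free Forgetting Budget).** *Suppose $t\omega_t\ge b>0$ and $\frac1t\sum_{s\le t}s\omega_s\le B$ for all $t\le H$. Then on every admissible stream, for $\sigma\in\{0,1\}$,*

$$\sum_{T\le H}\frac{F_T^\sigma}{T}\le\frac{40}{\lambda}\Big(B+\frac{\mu^2}{b}\Big).$$

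*The $\mathrm{Beta}(\frac12,\frac12)$ teacher satisfies the hypotheses with $b=\frac14$ and $B=3$ for every horizon $H$.*

To compare kernels exactly, we discard the initial transient and define

$$\Gamma_\sigma(\omega)=\lim_{N\to\infty}\ \sup_{\text{admissible streams}}\ \sum_{T\ge N}\frac{F^\sigma_T}{T}\ \in[0,\infty].$$

With $x_+=\max(x,0)$, put

$$Q_\sigma(\beta)=\big(\sigma+(\beta-\mu)_+\big)^2+\big(\mu+(\beta-\mu)_+\big)^2,\qquad C_\sigma(\beta)=\frac{Q_\sigma(\beta)}{2\lambda\beta}.$$

**Theorem 3.6 (Exact Constant and Minimax Kernel).** *Let $\sigma\in\{0,1\}$.*

1. *If $t\omega_t\to\beta\in(0,\infty)$, then $\Gamma_\sigma(\omega)=C_\sigma(\beta)$.*
2. *Every schedule satisfies $\Gamma_\sigma(\omega)\ge C_\sigma(1+\lambda)$.*

*Hence $\mathrm{Beta}(1+\lambda,1)$ is minimax for both teacher and student, with*

$$\Gamma_0=\frac{1+\lambda}{2\lambda},\qquad \Gamma_1=\frac{1+(1+\lambda)^2}{2\lambda(1+\lambda)} .$$

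*No other exponent $\beta$ attains these values.*

**Why $1+\lambda$?** By (3), the teacher moves toward the exact solution $q_t$ at rate $\omega_t/\mu$. When $\beta=\mu$, this rate is asymptotically $1/t$, the rate of a plain running mean. A smaller exponent makes oscillation cheaper for the adversary, and a larger one makes steady drift cheaper. The proofs are in §A.5–A.7.

## 4 Methodology: Choosing the Teacher

**Kernel and update frequency.** Checking Definition 3.3 gives the following classification.

| Teacher | (M) | (R) | $F_T^0\to0$ on every stream |
|---|---|---|---|
| Static | yes | no | no |
| EMA, or copying the student at a fixed period | no | yes | no |
| $\omega_t=t^{-\gamma}$, $\gamma>0$ | iff $\gamma\ge1$ | iff $\gamma\le1$ | iff $\gamma=1$ |
| $\mathrm{Beta}(\beta,1)$, $\beta>0$ | yes | yes | yes |
| Uniform average of checkpoints at times $\lceil k^a\rceil$, $a\ge1$ | yes | iff $a\le2$ | iff $a\le2$ |

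In the last row, updates near time $t$ have weight of order $t^{-1/a}$ and spacing of order $t^{1-1/a}$. Thus $\sqrt T$ teacher updates in $T$ steps suffice. No schedule with $o(\sqrt T)$ updates works, because $\ell_t\le R\sqrt t$ requires an update within $R\sqrt t$ steps of $t$.

**Which model to return.** TRACER returns the student. Under (M) and (R), the teacher's forgetting converges to zero, whereas the student's can spike infinitely often. For retaining the stream, the teacher is therefore the safer output. The student keeps adapting to new data: its residual on the current batch is always $\lambda/\mu$ times that of $U_{t-1}$.

The next two propositions, proved in §A.8, show that the distillation term is needed and that exact minimization is not.

**Proposition 4.1 (Averaging Without Distillation Fails).** *Let $\lambda=0$ and $\epsilon>0$. There is an admissible stream on which, for infinitely many $T$, every convex combination of $W_0,\dots,W_T$ has average loss at least $\frac14-\epsilon$ on the first $T$ batches.*

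**Proposition 4.2 (One Gradient Step Suffices).** *Let the student take any number $k_t\ge1$ of gradient steps on (1), with fixed step size $0<\eta\le1/\mu$. Then (c) still implies (a) and (b) in Theorem 3.4, and $t\omega_t\to\beta\in(0,\infty)$ still implies $\Gamma_\sigma\le C_\sigma(\beta)$.*

## 5 Conclusion

Changing batches separate teachers that have the same limit on a fixed batch. Two conditions, on memory and on refresh, determine exactly which teachers retain an arbitrary stream. Neither depends on the distillation weight. The best kernel does depend on it, and has exponent $1+\lambda$.

**Limitations and Scope.** The results assume linear encoders, squared losses and realizability, and we report no experiments. The uniform guarantee is a sum over logarithmic time, and gives no vanishing rate at a time known to the adversary in advance. Optimality is among data-independent schedules in (2) with fixed $\lambda$. Forgetting is measured on the stream, so out-of-distribution accuracy may favor a different kernel.

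## Appendix A: Additional Theoretical Details

### A.1 Energy and Forgetting as Quadratic Forms

*Proof of Lemma 3.2.* Since $Y_tX_t^+=W^\star P_t$, (2) gives $\mu w_t=\mu w_{t-1}(I-P_t)+\lambda u_{t-1}P_t$. Subtracting $\lambda u_{t-1}$ gives the first half-step. The second follows from $q_t-u_{t-1}=\mu d_t$ and $u_t=u_{t-1}+\omega_td_t$. Projections and convex combinations preserve the unit ball, and $w_t=(p_t+\lambda u_t)/\mu$, which gives the norm bounds.

Define a norm on pairs by

$$\|(p,u)\|_\lambda^2=\frac{|p|^2+\lambda|u|^2}{\mu}=|w|^2+\lambda|w-u|^2,\qquad w=\frac{p+\lambda u}{\mu}.$$

The first half-step lowers its square by $|p_{t-1}-q_t|^2/\mu=\mu|w_t-w_{t-1}|^2$. The second fixes $w$ and multiplies $w-u=d_t$ by $1-\omega_t$. This proves (4). ∎

The gaps determine the trajectory through

$$u_t=u_0+\sum_{s\le t}\omega_sd_s,\quad w_t=u_{t-1}+d_t,\quad q_t=u_{t-1}+\mu d_t,\quad p_t=q_t-\lambda\omega_td_t, \tag{5}$$

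with $p_0=w_0=u_0$ and $d_0=\omega_0=0$. We use (5) as a definition for an arbitrary sequence $d$ of matrices or real numbers. Let $v_T=u_T+\sigma(1-\omega_T)d_T$, which equals $u_T$ for $\sigma=0$ and $w_T$ for $\sigma=1$. Define

$$D(d)=\sum_{t\ge1}\Big(\mu|d_t-(1-\omega_{t-1})d_{t-1}|^2+\lambda\omega_t(2-\omega_t)|d_t|^2\Big),$$

$$E(d)=\sum_{t\ge1}\Big(|d_t-d_{t-1}|^2+\omega_t|d_t|^2\Big),\qquad G_T(d)=\frac1T\sum_{t\le T}|v_T-q_t|^2 .$$

These are nonnegative quadratic forms in $d$, independent of $u_0$. The inequality $|x+y|^2\le2|x|^2+2|y|^2$ gives

$$\tfrac\lambda3E(d)\le D(d)\le4\mu E(d). \tag{6}$$

Note that $w_t-w_{t-1}=d_t-(1-\omega_{t-1})d_{t-1}$. On an admissible stream, (4) and $q_tX_t=0$ therefore give

$$D(d)\le1,\qquad |d_t|\le2,\qquad F_T^\sigma\le G_T(d). \tag{7}$$

Let $m_T=\frac1T\sum_{t\le T}q_t$ and $y_T=u_T-m_T$. By (5),

$$y_T=\frac1T\sum_{t\le T}(t\omega_t-\mu)d_t. \tag{8}$$

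Welford's identity states that $\sum_{t\le T}|q_t-m_T|^2=\sum_{t=2}^T\frac t{t-1}|q_t-m_t|^2$. Hence

$$G_T=|y_T+\sigma(1-\omega_T)d_T|^2+\frac1T\sum_{t=2}^T\frac t{t-1}|y_t+(\mu-\omega_t)d_t|^2. \tag{9}$$

If $\frac1T\sum_{t\le T}t\omega_t\le B$, applying Cauchy–Schwarz to the two parts of (8) gives

$$|y_T|^2\le\frac2T\sum_{t\le T}(Bt\omega_t+\mu^2)|d_t|^2. \tag{10}$$

### A.2 Sufficiency in Theorem 3.4

Assume (M) and (R). By (6) and (7), the sequence $a_s=\omega_s|d_s|^2+|d_{s+1}-d_s|^2$ is summable.

Suppose $\ell_t<\infty$ and let $I=[t,t+\ell_t)$. Since $\sum_{j\in I}\omega_j\ge1/\ell_t$, some $s\in I$ has $|d_s|^2\le\ell_t\sum_{j\in I}\omega_j|d_j|^2$. Also $|d_t-d_s|^2\le\ell_t\sum_{j\in I}|d_{j+1}-d_j|^2$. Thus

$$|d_t|^2\le2\ell_t\sum_{j\in I}a_j .$$

Sum this over those $t\in[n,T]$ with $\ell_t\le R\sqrt t$. Each $a_j$ occurs at most $R\sqrt T$ times. Using $|d_t|\le2$ for the remaining $t$,

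$$\frac1T\sum_{t\le T}|d_t|^2\le2R^2\sum_{j\ge n}a_j+\frac{4n}T+\frac4T\#\{t\le T:\ell_t>R\sqrt t\}.$$

Letting $T$, then $n$, then $R$ tend to infinity shows that $\frac1T\sum_{t\le T}|d_t|^2\to0$. Kronecker's lemma gives $\frac1T\sum_{t\le T}t\omega_t|d_t|^2\to0$, so $y_T\to0$ by (10). Now (9) yields $G_T\le2\sigma|d_T|^2+o(1)$. This proves (a) and (b). ∎

### A.3 Winding a Scalar Trajectory onto the Circle

All lower bounds use $W\in\mathbb R^{1\times2}$, identified with $\mathbb C$. Let $L$ be a line through $0$ with unit normal $x$. Take the two-pair batch $X=[x,-x]/\sqrt2$ with text embeddings $\pm W^\star x/(2\sqrt2)$. Then $Y=W^\star X$ and $\|X\|_{\rm op}=1$. The map $I-P$ projects onto $L$, and an error $v$ has loss $\mathrm{dist}(v,L)^2$. So any sequence of lines, with $w_0=u_0=1$, is an admissible stream.

A *control* is a real sequence $\hat d$. It defines angles $\hat u,\hat w,\hat q,\hat p,\hat v$ through (5), with $\hat u_0=0$. *Playing* the control means presenting the line $L_t=\mathbb Re^{i\hat q_t}$ at time $t$. The *virtual states* after the two half-steps are $(e^{i\hat q_t},e^{i\hat u_{t-1}})$ and $(e^{i\hat p_t},e^{i\hat u_t})$.

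**Lemma A.1 (Winding).** *Let $\hat d_t=0$ for $t\le n$, suppose $\|(p_n,u_n)-(1,1)\|_\lambda\le\xi$, and play $\hat d$ after time $n$. Put $\zeta=\xi+\frac{\mu^2}{2\lambda}D(\hat d)$. After every later half-step, the true state is within $\zeta$ of the virtual state. Moreover, for all $t\ge n$,*

$$\sqrt{V_n-V_t}\le\sqrt{D(\hat d)}+\zeta .$$

*Proof.* Number the half-steps after time $n$ by $k=1,2,\dots$, with true states $z_k$ and virtual states $\tilde z_k$. By §A.1, half-step $k$ is a real-linear map $M_k$ with $\|z\|_\lambda^2=\|M_kz\|_\lambda^2+|N_kz|^2$. For the two kinds of half-step,

$$N_k(p,u)=\frac{pP_t}{\sqrt\mu}\qquad\text{and}\qquad N_k(q,u)=\frac{\sqrt{\lambda\omega_t(2-\omega_t)}}{\mu}(q-u).$$

Hence $(z,r_1,\dots,r_{k-1})\mapsto(M_kz,r_1,\dots,r_{k-1},N_kz)$ is a linear isometry. By induction, the distance between

$$(z_k,N_1z_0,\dots,N_kz_{k-1})\quad\text{and}\quad(\tilde z_k,N_1\tilde z_0,\dots,N_k\tilde z_{k-1})$$

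is at most $\xi+\sum_{j\le k}\|M_j\tilde z_{j-1}-\tilde z_j\|_\lambda$.

Let $D_j$ be the term of $D(\hat d)$ belonging to half-step $j$. Both conclusions follow once we show

$$\|M_j\tilde z_{j-1}-\tilde z_j\|_\lambda\le\tfrac{\mu^2}{2\lambda}D_j,\qquad |N_j\tilde z_{j-1}|^2\le D_j .$$

**Projection.** Let $\Delta=\hat q_t-\hat p_{t-1}$, so that $D_j=\Delta^2/\mu$. The error is at most $1-\cos\Delta\le\frac\mu2D_j\le\frac{\mu^2}{2\lambda}D_j$. Also $|N_j\tilde z_{j-1}|^2=\sin^2\Delta/\mu\le D_j$.

**Consensus.** For $c\in[0,1]$, Taylor expansion about $(1-c)x+cy$ gives

$$\big|(1-c)e^{ix}+ce^{iy}-e^{i((1-c)x+cy)}\big|\le\tfrac c2(x-y)^2.$$

Both weights in (3) are at most $\omega_t$, and the two angles differ by $\mu\hat d_t$. So the error is at most $\frac12\omega_t\mu^2\hat d_t^{\,2}\le\frac{\mu^2}{2\lambda}D_j$. The bound on $N_j$ follows from $|e^{ix}-e^{iy}|\le|x-y|$. ∎

### A.4 Necessity in Theorem 3.4

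We construct finitely supported controls, called *pulses*, that can be placed arbitrarily late with arbitrarily small $E$. We then concatenate infinitely many of them, separated by long stretches of zeros, with small total $E$. By (6) and Lemma A.1 with $n=\xi=0$, the true forgetting is as close as we wish to the forgetting of the virtual states, uniformly in time. It therefore suffices to bound the latter.

Between pulses the line is constant, and the virtual student and teacher coincide at a unit vector on it. We measure angles from this resting position.

**If (M) fails.** Fix $\delta\in(0,1)$. The sums $\Omega_n=\sum_{n<t\le(1+\delta)n}\omega_t$ are unbounded. Otherwise the sums over $(n,2n]$ would be bounded, and a dyadic decomposition would give (M).

Let $\hat d_t=\pi/(2\Omega_n)$ on this window. Then $E=\frac{\pi^2}4(\Omega_n^{-1}+2\Omega_n^{-2})$, and $\hat u$ turns by exactly $\pi/2$. Choose $n$ so that the previous pulse ended before $\delta n$. For $(1+\delta)n<T\le4n$, both virtual models are orthogonal to at least $(1-\delta)n$ past lines. Their forgetting is thus at least $(1-\delta)n/T$. This refutes (a) and (b). Taking $\delta$ small and $T=\lfloor(1+\delta)n\rfloor+1$ gives the bound $1-\epsilon$.

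**If (R) fails.** A *trapezoid* on $I=[t,t+3h)$ is the control

$$\hat d_{t+j}=\frac\pi{2\mu}\min\Big\{\frac jh,\ 1,\ \frac{3h-j}h\Big\},\qquad 0\le j\le3h .$$

Write $\omega(I)=\sum_{s\in I}\omega_s$. The trapezoid has $E=O(1/h+\omega(I))$ and moves $\hat u$ by $O(\omega(I))$. At its $h+1$ plateau times, $\hat q_s=\hat u_{s-1}+\pi/2$.

Since (R) fails, there is $\rho>0$ such that, for every $R$ and infinitely many $n$, more than $\rho n$ times $t\le n$ have $\ell_t>R\sqrt t$. Given $K\ge1$, take $R=6K\sqrt{2/\rho}$, a large such $n$, and $h=\lceil K\sqrt n\rceil$. At least $\rho n/2$ of these times exceed $\rho n/2$. Each of those has $\ell_t>3h$, and hence $\omega([t,t+3h))<1/(3h)$.

Choosing greedily from the left, cover those times by $m$ disjoint intervals of this form. Then

$$\frac{\rho n}{6h}\le m\le\frac n{3h}+1 .$$

Put a trapezoid on each interval. The resulting pulse is supported in $(\rho n/2,2n]$. Both $E$ and the total movement of $\hat u$ are $O(m/h)=O(K^{-2})$. At least $\rho n/6$ lines have angle $\pi/2+O(K^{-2})$. For large $K$, both virtual models therefore have forgetting at least $\rho/25$ for all $T\in(2n,4n]$. This refutes (a) and (b).

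**Spikes of the student.** If (M) fails, the claim is already proved. Otherwise $\omega((n,2n])=O(1)$. With $h=\lceil\sqrt n\rceil$, some interval of length $3h$ in $(n,2n]$ has mass $O(n^{-1/2})$. One trapezoid there has $E=O(n^{-1/2})$. On its plateau the virtual student is $(i+\lambda)/\mu+o(1)$, at distance $1/\mu+o(1)$ from the resting line. That line accounts for a fraction $1-o(1)$ of the past batches. This gives the bound $\mu^{-2}-\epsilon$ and completes the proof of Theorem 3.4. ∎

### A.5 Upper Bounds on Total Forgetting

Using $\sum_{T\ge t}T^{-2}\le(t+1)/t^2$ in (9), we obtain for any $H\le\infty$

$$\sum_{T\le H}\frac{G_T}T\le\sum_{t\le H}\frac{|y_t+\sigma(1-\omega_t)d_t|^2}t+\sum_{2\le t\le H}\frac{t+1}{t-1}\cdot\frac{|y_t+(\mu-\omega_t)d_t|^2}t. \tag{11}$$

*Proof of Theorem 3.5.* All sums run up to $H$. The right side of (11) is at most $8\sum_t(|y_t|^2+\mu^2|d_t|^2)/t$. By (10),

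$$\sum_t\frac{|y_t|^2}t\le4\sum_t\Big(B\omega_t+\frac{\mu^2}t\Big)|d_t|^2.$$

By (7), $\sum_t\omega_t|d_t|^2\le1/\lambda$. Since $1/t\le\omega_t/b$, the total is at most $(32B+40\mu^2/b)/\lambda$.

For the arcsine kernel, $\alpha_j\propto(j+\frac12)^{-1/2}(H'-j)^{-1/2}$ with $H'=H+\frac12$. The second factor increases in $j$, and $\sqrt{t+1}\le\sum_{j=0}^t(j+\frac12)^{-1/2}\le2\sqrt{t+1}$. Hence

$$\frac14\le\frac t{2(t+1)}\le t\omega_t\le\sqrt{\frac{H'}{H'-t}} .$$

The last expression increases in $t$. Its running mean is therefore largest at $t=H$, where it is at most $2\sqrt{H'/H}<3$. ∎

*Proof that $\Gamma_\sigma\le C_\sigma(\beta)$ when $t\omega_t\to\beta$.* The quantity $(\sum_{T\ge N}G_T(d)/T)^{1/2}$ is a seminorm in $d$. Fix $n$, and split $d$ into its parts on $t<n$ and $t\ge n$. For the first part and $T\ge n$, the difference $v_T-q_t$ vanishes for $t\ge n$ and has norm at most $2(n+\mu)$ otherwise. So $G_T\le4n(n+\mu)^2/T$, and this part contributes nothing as $N\to\infty$, uniformly over streams.

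Now let $d$ denote the second part. Below, $o(1)$ refers to $n\to\infty$ and is uniform over streams. Write $\|x\|_*^2=\sum_t|x_t|^2/t$ and $(\mathcal Cx)_T=\frac1T\sum_{t\le T}x_t$. For $x$ supported on $t\ge n$, Jensen's inequality gives

$$\|\mathcal Cx\|_*^2\le\sum_t|x_t|^2\sum_{T\ge t}T^{-2}\le(1+1/n)\|x\|_*^2. \tag{12}$$

By (7), $\|d\|_*^2\le(1+o(1))/(2\lambda\beta)$. Put $z=\mathcal Cd$. By (8) and (12), $\|y-(\beta-\mu)z\|_*=o(1)$. Since $\omega_t\to0$, (11) becomes

$$\sum_T\frac{G_T}T\le\|(\beta-\mu)z+\sigma d\|_*^2+\|(\beta-\mu)z+\mu d\|_*^2+o(1). \tag{13}$$

If $\beta\ge\mu$, the triangle inequality and (12) bound this by $Q_\sigma(\beta)\|d\|_*^2+o(1)$.

If $\beta<\mu$, use $d_t=tz_t-(t-1)z_{t-1}$ to get

$$\frac{\langle z_t,d_t\rangle}t\ge\frac{t+1}{2t}|z_t|^2-\frac{t-1}{2t}|z_{t-1}|^2 .$$

Summing gives $\langle z,d\rangle_*\ge\sum_t|z_t|^2/(t+1)\ge\frac n{n+1}\|z\|_*^2$. The two squared norms in (13) add up to

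$$(\sigma^2+\mu^2)\|d\|_*^2-2(\mu-\beta)\big[(\sigma+\mu)\langle z,d\rangle_*-(\mu-\beta)\|z\|_*^2\big].$$

The bracket is nonnegative for large $n$, so the bound $Q_\sigma(\beta)\|d\|_*^2+o(1)$ holds here too. Letting $N\to\infty$ and then $n\to\infty$ finishes the proof. ∎

### A.6 Hard Controls for an Arbitrary Schedule

The function $C_\sigma$ is strictly decreasing on $(0,\mu]$. On $[\mu,\infty)$ it equals $(2\beta-2c+c^2/\beta)/(2\lambda)$ with $c=\mu-\sigma$, which is strictly increasing. So $\mu$ is its unique minimizer.

**Lemma A.2 (Drift or Oscillation).** *Assume (M), with supremum $B$, and let $C\ge0$. Suppose either that $C<C_\sigma(\mu)$, or that $t\omega_t\to\beta>0$ and $C<C_\sigma(\beta)$. Then there is an integer $K$ such that, for all large $n$, some control supported on $(n,Kn]$ satisfies*

$$\Phi:=\sum_{n<T\le K^2n}\frac{G_T(\hat d)}T\ \ge\ C\,D(\hat d)+1 .$$

*Its angles and $D(\hat d)$ are bounded independently of $n$.*

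*Proof.* Fix an integer $K\ge2$, and put $\Lambda=\log K$ and $I=(n,Kn]$. Asymptotic notation refers to $n\to\infty$. By (M), $\omega(I)\le KB$. Covering $I$ by dyadic blocks also gives $\omega(I)\le2B\lceil\log_2K\rceil\le6B\Lambda$.

**Step 1: Avoiding large updates.** Let $S$ consist of the integers outside $I$ and the $O(n^{1/4})$ times in $I$ with $\omega_t>n^{-1/4}$. Set

$$\chi_t=\min\{1,\ \mathrm{dist}(t,S)/\sqrt n\},\qquad b=\frac1\Lambda\sum_t\omega_t\chi_t\in[0,6B].$$

Then $\chi_t=1$ at all but $O(n^{3/4})$ points of $I$, and $\sum_t(\chi_t-\chi_{t-1})^2=o(1)$.

Take $\hat d_t=\chi_t\psi_t$. If $b\ge\mu$, let $\psi_t=1$. If $b<\mu$, let $\psi_t=\sqrt2\cos(\nu t+\varphi)$, with $\nu$ and $\varphi$ independent and uniform on $[-n^{-3/4},n^{-3/4}]$ and $[0,2\pi]$.

In both cases $\mathbb E\psi_t^2=1$. For every outcome, $|\hat d_t|\le2$, $|\omega_t\hat d_t|\le2n^{-1/4}$ and $|y_t|\le2(B+\mu)$. Also, uniformly over outcomes, $\sum_t(\hat d_t-\hat d_{t-1})^2=o(1)$ and $\sum_t\omega_t^2\hat d_t^{\,2}=o(1)$. Thus $D(\hat d)\le2\lambda\sum_t\omega_t\hat d_t^{\,2}+o(1)$. The boundedness claims follow, and

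$$\mathbb ED(\hat d)\le2\lambda b\Lambda+o(1). \tag{14}$$

For $t\in I$ we have $\sum_{T=t}^{K^2n}T^{-2}\ge(1-1/K)/t$. So (9) gives

$$\Phi\ge\Big(1-\frac1K\Big)\Sigma-o(1),\qquad \Sigma=\sum_{t\in I}\frac{(y_t+\sigma\hat d_t)^2+(y_t+\mu\hat d_t)^2}t. \tag{15}$$

**Step 2: Drift, when $b\ge\mu$.** We have $\frac1s-\frac1{Kn}\le\sum_{t=s}^{Kn}t^{-2}\le\frac1{s-1}$. With (8) and (M), this gives

$$\sum_{t\in I}\frac{y_t}t=\sum_{s\in I}(s\omega_s-\mu)\chi_s\sum_{t=s}^{Kn}t^{-2}\ge(b-\mu)\Lambda-B-o(1).$$

Both $\sum_{t\in I}1/t$ and $\sum_{t\in I}\hat d_t/t$ equal $\Lambda+o(1)$. By Jensen's inequality,

$$\Sigma\ge\Lambda\big[(\sigma+b-\mu-B/\Lambda)_+^2+(b-B/\Lambda)_+^2\big]-o(1)\ge\Lambda Q_\sigma(b)-4bB-o(1).$$

**Step 3: Oscillation, when $b<\mu$.** Here $|\mathbb E\psi_s\psi_t|\le\min\{1,n^{3/4}/|t-s|\}$, whose sum over $t\in I$ is $O(n^{3/4}\log n)$. Since $\sum_{s\in I}|s\omega_s-\mu|=O(n)$, (8) gives

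$$\Big|\mathbb E\sum_{t\in I}\frac{y_t\hat d_t}t\Big|=O(n^{-1/4}\log n).$$

Expanding $\Sigma$ and dropping the terms $y_t^2$ yields $\mathbb E\Sigma\ge(\sigma^2+\mu^2)\Lambda-o(1)=\Lambda Q_\sigma(b)-o(1)$.

**Step 4: Choosing $K$.** Combine these estimates with (14) and (15), using $\Lambda/K\le1$ and $b\le6B$. For a constant $c_0$ depending only on $B$ and $\lambda$,

$$\mathbb E\big[\Phi-CD(\hat d)\big]\ge\Lambda\big(Q_\sigma(b)-2\lambda bC\big)-c_0-o(1).$$

Suppose $C<C_\sigma(\mu)$. Since $Q_\sigma(b)\ge\max\{1,\,2\lambda bC_\sigma(\mu)\}$, the coefficient of $\Lambda$ is at least $1-C/C_\sigma(\mu)>0$. Under the other hypothesis, $b\to\beta$, so the coefficient tends to $Q_\sigma(\beta)-2\lambda\beta C>0$. Neither constant depends on $K$. For large $K$ and then large $n$, the expectation exceeds $1$, so some outcome does too. ∎

### A.7 Lower Bounds in Theorem 3.6

If (M) or (R) fails, §A.4 gives a stream whose forgetting is bounded below on infinitely many intervals $(2n,4n]$. Then $\Gamma_\sigma=\infty$. So assume both conditions, which hold in particular when $t\omega_t\to\beta>0$. Let $C$ be as in Lemma A.2 and fix $N$. It suffices to build a stream with $\sum_{T\ge N}F_T^\sigma/T\ge C$.

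**Step 1: Returning to rest.** Repeating a line orthogonal to $u_0$ gives $F_T^0=\prod_{t\le T}(1-\omega_t/\mu)^2$. This tends to zero by §A.2, so $\sum_t\omega_t=\infty$.

Now repeat any line $L$ forever, from any state. By (3), the components of $u_t$ and $p_t$ normal to $L$ tend to zero. Along $L$, the sum $p+\lambda u$ is conserved, and $p-u$ is multiplied by $1-\omega_t$ at each step. So the state converges to $(a,a)$ for some $a\in L$, and $V_t$ decreases to $|a|^2$.

**Step 2: One round.** Suppose the stream built so far is constant after a time $n_0$, chosen larger than $N$ and all times already counted. Let $r=|a|>0$ be its limiting radius. Rotate and rescale so that $a=1$.

For a small $\epsilon>0$, choose $n\ge n_0/\epsilon$ so large that Lemma A.2 applies and the state at time $n$ is within $\epsilon^2$ of $(1,1)$. After time $n$, play $\epsilon\hat d$, with $\hat d$ from that lemma. The constants below do not depend on $n$, $\epsilon$ or the round.

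Lemma A.1 applies with $\zeta=O(\epsilon^2)$, and all angles are $O(\epsilon)$. Hence for $T>n$ the true error satisfies $v_T=e^{i\epsilon\hat v_T}+O(\epsilon^2)$. For $n_0<t\le T$, it follows that

$$\mathrm{dist}(v_T,L_t)^2=\epsilon^2(\hat v_T-\hat q_t)^2+O(\epsilon^3).$$

The times $t\le n_0$ contribute only $O(\epsilon^3)$ to $\epsilon^2G_T(\hat d)$. Therefore

$$\sum_{n<T\le K^2n}\frac{F_T^\sigma}T\ge\epsilon^2\big(CD(\hat d)+1\big)-O(\epsilon^3).$$

The new stream is again eventually constant. Let $r'$ be its limiting radius in the original scale. Since $V_n\ge1$, Lemma A.1 gives

$$1-(r'/r)^2\le V_n-V_\infty\le\epsilon^2D(\hat d)+O(\epsilon^3).$$

Fix $\epsilon$ small enough, once for all rounds. Then $r'>0$, and in the original scale the round contributes at least $C(r^2-r'^2)+\epsilon^2r^2/2$.

**Step 3: Summing the rounds.** Start from $w_0=1$ and the constant line $\mathbb R$, so that $r_0=1$. The first $m$ rounds contribute at least

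$$C(1-r_m^2)+\frac{\epsilon^2}2\sum_{j<m}r_j^2 ,$$

and $r_m\le1$. If $\sum_jr_j^2=\infty$, the total is infinite. Otherwise $r_m\to0$, and the total is at least $C$. Together with §A.5, this proves Theorem 3.6. ∎

### A.8 Proofs for Section 4

*Proof of Proposition 4.1.* Start from $w_0=1$, and alternate between the lines $\mathbb R$ and $i\mathbb R$. At the $j$-th switch, which begins at time $n_j$, turn through the first quadrant in $k_j$ equal steps. This multiplies $|w|$ by $\cos^{k_j}(\pi/(2k_j))$. Choose the $k_j$ so that the product of all these factors is at least $1-\epsilon$.

Every iterate then has $\mathrm{Re}\,w+\mathrm{Im}\,w\ge1-\epsilon$. So every convex combination $\bar w$ has $|\bar w|^2\ge(1-\epsilon)^2/2$. Let $n_j$ grow fast enough that, at time $2n_j$, each axis accounts for a fraction $\frac12-o(1)$ of the batches. The average loss of $\bar w$ is then at least $(\frac12-o(1))|\bar w|^2$, which exceeds $\frac14-\epsilon$ for large $j$. ∎

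*Proof of Proposition 4.2.* The gradient of (1) is $(\mu w-\lambda u_{t-1})X_tX_t^\top$. So the first half-step becomes $q_t=p_{t-1}M$, where $M=(I-\eta\mu X_tX_t^\top)^{k_t}$ is a contraction. Since $1-(1-x)^k\ge x$ on $[0,1]$, we have $M(I-M)\succeq\eta\mu MX_tX_t^\top M$. Hence

$$|p_{t-1}|^2-|q_t|^2=|p_{t-1}-q_t|^2+2\langle q_t,p_{t-1}-q_t\rangle\ge|p_{t-1}-q_t|^2+2\eta\mu|q_tX_t|^2 .$$

The energy argument now gives $D(d)+2\eta\sum_t|q_tX_t|^2\le1$, and $|d_t|\le2$ as before. By the triangle inequality,

$$\sqrt{F_T^\sigma}\le\sqrt{G_T(d)}+(2\eta T)^{-1/2}.$$

The bounds on $G_T$ in §A.2 and §A.5 used only $D(d)\le1$ and $|d_t|\le2$. The extra term tends to zero, and so does $\sum_{T\ge N}1/(2\eta T^2)$ as $N\to\infty$. Both claims follow. ∎
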